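# Directional Forgetting RLS Under Bounded Stochastic Excitation—Exact Long-Memory Rate and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The directional forgetting variant of recursive least squares is studied. The observation vector $\varphi$ is assumed stationary, bounded, almost surely nonzero and weakly dependent, with $\Sigma=E[\varphi\varphi']>0$. As the forgetting factor $\mu$ tends to one, a mean-square convergence rate proportional to $1-\mu$ is attainable if and only if the equation $E[\varphi\varphi'/(\varphi'X\varphi)]=\Sigma$ has a positive definite solution. The best proportionality constant is determined. The condition fails in two standard experiments: a regression with a constant term whose other variables obey no quadratic relation, and a stable identifiable ARX system with a nontrivial autoregressive part and an independent binary input. In both, for every $\mu$, the information matrix grows like $\sqrt t$, and the noise-free error from the worst initial condition decays like $\exp(-\Theta(\sqrt t))$. For a further class of data, with $\mu$ near one, the decay is only polynomial.**

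## I. Introduction

Recursive least squares (RLS) with a scalar forgetting factor is well understood. Its exponential convergence under deterministic excitation was established in [2]. Bittanti and Campi [1] obtained exponential convergence in mean square for $\phi$-mixing data with nonsingular covariance. Stability and tracking results followed in [3]–[5].

The analysis of [1] leaves out one of the adaptive schemes discussed there: the *directional forgetting* (DF) algorithm of Kulhavý and Kárný [6], [7] (see [8] for a related proposal). DF counters covariance windup by discounting old information only where new information arrives. With $\mu\in(0,1)$ and $P(0)>0$, it reads

$$r(t)=\varphi(t)'P(t-1)\varphi(t),\qquad K(t)=\frac{P(t-1)\varphi(t)}{1+r(t)},\tag{1a}$$

$$\hat\vartheta(t)=\hat\vartheta(t-1)+K(t)\big[y(t)-\varphi(t)'\hat\vartheta(t-1)\big],\tag{1b}$$

$$P(t)^{-1}=P(t-1)^{-1}+\Big[\mu-\frac{1-\mu}{r(t)}\Big]\varphi(t)\varphi(t)',\tag{1c}$$

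where $\varphi(t)\in\mathbb R^n$.

The closest earlier results are deterministic. Bittanti, Bolzern and Campi analyzed the convergence of (1) in [9], and showed by a counterexample [10] that persistent excitation does not ensure an exponential rate. The difficulty is that $P(t)^{-1}$ has no a priori upper bound. Later work has mostly removed it by changing the algorithm [11]–[13]. The comparison in [14] credits (1) only with stability and a lower bound on $P(t)^{-1}$. It does not appear to be known whether the failure occurs for ordinary random data, or what the convergence rate is.

This paper addresses both questions. The answers depend on the *balance equation*

$$E\left[\frac{\varphi\varphi'}{\varphi'X\varphi}\right]=E[\varphi\varphi'].\tag{2}$$

For bounded, stationary, weakly dependent data (Assumption 1), the following is proved.

1. As $\mu\to1$, a rate proportional to $1-\mu$ is attainable exactly when (2) has a solution $X>0$. The best constant is an explicit eigenvalue (Theorem 1).
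2. Suppose that one regressor is constant or takes the values $\pm1$. For every $\mu$, DF is exponentially stable in mean square if and only if the whole observation vector lies on an ellipsoid (Theorem 2). If the model also contains regressors that enter no quadratic relation, the information about their coefficients grows like $\sqrt t$, and the error decays as a stretched exponential (Theorem 3).
3. If the convex program associated with (2) has a nonzero multiplier, and a positivity condition holds, then for $\mu$ near one the information grows linearly and the error decays polynomially (Theorem 4).

The starting observation is that (1c) is a mirror descent step with the log-determinant barrier. That method is known in online learning, where regret bounds are available [15]. Here the step size is fixed, and the issue is whether, and how fast, the iterates approach the singular matrices.

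Except in Section IV-C, the data satisfy $y(t)=\varphi(t)'\vartheta^\circ$. The error $\tilde\vartheta=\hat\vartheta-\vartheta^\circ$ then obeys $\tilde\vartheta(t)=\Phi(t,s)\tilde\vartheta(s)$, where

$$\Phi(t,s)=[I-K(t)\varphi(t)']\cdots[I-K(s+1)\varphi(s+1)'].$$

Section II introduces the excitation notions. Section III gives the convergence criterion, and Section IV describes the loss of exponential convergence. Auxiliary lemmas are proved in the Appendix. Throughout, $c$ and $C$ denote positive deterministic constants whose values may change.

## II. A Notion of Excitation for Directional Forgetting

### A. The Observation Process

Let $\mathfrak F_t$ be generated by $\varphi(1),\dots,\varphi(t)$. Write $\varphi$ for a vector distributed as $\varphi(1)$, and $\mathcal K$ for its support. The following assumption is in force throughout.

*Assumption 1:* The process $\varphi(\cdot)$ is strictly stationary, $0<\|\varphi\|\le b$ a.s., and $\Sigma=E[\varphi\varphi']>0$. For every continuous $f$ on $\mathcal K$,

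$$\lim_{N\to\infty}\ \sup_t\ \operatorname{ess\,sup}\left|E\Big[\frac1N\sum_{i=t+1}^{t+N}f(\varphi(i))\,\Big|\,\mathfrak F_t\Big]-Ef(\varphi)\right|=0.\tag{3}$$

*Remark 1:* Condition (3) tests dependence only through continuous functions, in the spirit of [19]. It holds for bounded $\phi$-mixing processes. It also holds for stable linear filters of bounded i.i.d. sequences, as one sees by truncating the impulse response.

By a finite covering argument, (3) is uniform over compact families of continuous functions. The member of the family may therefore be chosen $\mathfrak F_t$-measurably. □

### B. The Balance Equation

On the matrices $X\ge0$, consider the convex function

$$F(X)=\operatorname{tr}(\Sigma X)-E\log\frac{\varphi'X\varphi}{\|\varphi\|^2}.$$

Functions of this type occur in log-optimal investment [16] and quantum state estimation [17], where the following optimality conditions are familiar.

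*Proposition 1:* The minimizers of $F$ form a nonempty compact convex set, and all give the same function $q(\varphi)=\varphi'X\varphi$ on $\mathcal K$. A matrix $X\ge0$ is a minimizer if and only if

$$\varphi'X\varphi>0\ \text{a.s.},\qquad \operatorname{tr}(\Sigma X)=1,\qquad E\left[\frac{\varphi\varphi'}{\varphi'X\varphi}\right]\le\Sigma .$$

The positive definite minimizers are exactly the positive definite solutions of (2).

*Proof:* The function $F$ is lower semicontinuous, coercive and finite at $I$. This gives existence and compactness. Strict concavity of the logarithm gives uniqueness of $q$.

At a minimizer $X$, differentiation along the ray through $X$ gives $\operatorname{tr}(\Sigma X)=1$. Differentiation in a direction $Y\ge0$ gives $E[\varphi'Y\varphi/q]\le\operatorname{tr}(\Sigma Y)$, by monotone convergence. Conversely, the stated conditions and $\log u\le u-1$ imply

$$F(Y)-F(X)\ge\operatorname{tr}(\Sigma Y)-E\frac{\varphi'Y\varphi}{\varphi'X\varphi}\ge0 .$$

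Finally, the matrix

$$M=\Sigma-E[\varphi\varphi'/q]\ge0$$

satisfies $\operatorname{tr}(MX)=0$ at every minimizer, so it vanishes if some minimizer is positive definite. Conversely, (2) implies $\operatorname{tr}(\Sigma X)=1$. □

*Definition 1:* Let $X^*$ be the minimizer of largest determinant if a positive definite minimizer exists, and any minimizer of largest rank otherwise. The *directional excitation index* is

$$\kappa=\lambda_{\min}(\Sigma X^*)\in[0,1/n].$$

Thus $\kappa>0$ if and only if (2) has a positive definite solution. □

Let $\mathcal L$ be the span of $\{\varphi\varphi':\varphi\in\mathcal K\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$ for the trace inner product. Put

$$d(X)^2=E(\varphi'X\varphi-q)^2,\qquad j(X)=\min\{1,d(X)^2\}.$$

The form $E(\varphi'Y\varphi)^2$ depends only on $\Pi Y$ and is positive definite on $\mathcal L$. Hence

$$\|\Pi(X-X^*)\|\le Cd(X),\qquad |\varphi'X\varphi-q(\varphi)|\le Cd(X)\quad\text{on }\mathcal K.\tag{4}$$

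## III. Convergence of the DF Algorithm

Set

$$\delta=1-\mu,\quad S_t=\frac\delta\mu P(t)^{-1},\quad X_t=S_t^{-1},\quad \rho_t=\varphi(t)'X_{t-1}\varphi(t),\quad q_t=q(\varphi(t)).$$

Then (1c) becomes

$$S_t=S_{t-1}+\delta(1-1/\rho_t)\varphi(t)\varphi(t)'.\tag{5a}$$

The increment is $\delta$ times the gradient of $\varphi(t)'X\varphi(t)-\log\varphi(t)'X\varphi(t)$ at $X_{t-1}$, which is the mirror descent structure. Note that $S_t-S_0\in\mathcal L$. Since $\varphi(t)\varphi(t)'/\rho_t\le S_{t-1}$,

$$\mu S_{t-1}+\delta\varphi(t)\varphi(t)'\le S_t\le S_{t-1}+\delta\varphi(t)\varphi(t)'.\tag{5b}$$

Moreover, $\det S_t=(\mu+\delta\rho_t)\det S_{t-1}$. The usual mirror descent potential

$$D_t=\operatorname{tr}(X^*S_t)-\log\det S_t$$

therefore satisfies

$$D_t-D_{t-1}=\delta q_t(1-1/\rho_t)-\log(\mu+\delta\rho_t).\tag{6}$$

By (5b), $D_t\ge-n\log(\|S_0\|+\delta b^2t)$.

For any solution of the error equation, put

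$$e_t=\varphi(t)'\tilde\vartheta(t-1),\qquad \xi_t=S_t\tilde\vartheta(t),\qquad V_t=\tilde\vartheta(t)'S_t\tilde\vartheta(t).$$

Up to scaling, $V_t$ is the Lyapunov function of [1], [9]. Direct substitution gives

$$\tilde\vartheta(t)=\tilde\vartheta(t-1)-\frac{\delta X_{t-1}\varphi(t)e_t}{\mu+\delta\rho_t},\tag{7a}$$

$$\xi_t=\xi_{t-1}-\delta\varphi(t)e_t/\rho_t,\tag{7b}$$

$$V_{t-1}-V_t=\frac{\delta(\rho_t+\mu)e_t^2}{\rho_t(\mu+\delta\rho_t)}\ \ge\ \delta e_t^2\max\Big\{\frac1{\rho_t},\frac1{\mu+\delta\rho_t}\Big\}.\tag{7c}$$

The algorithm commutes with linear changes of coordinates, and these leave $\kappa$, $q$ and $j$ unchanged. One may therefore take $\Sigma=I$ when convenient.

*Definition 2:* For a given $\mu$, DF is *exponentially stable in $L^2$* if

$$\sup_sE\|\Phi(s+m,s)\|^2\le Ce^{-cm},\qquad\forall m\ge0 .$$

With $P(0)$ fixed, a number $\gamma>0$ is an *attainable rate* if there is a constant $C$, independent of $\mu$, such that for all $\mu$ close enough to one

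$$\limsup_{s\to\infty}E\|\Phi(s+m,s)\|^2\le Ce^{-2\gamma(1-\mu)m},\qquad\forall m\ge0 .\qquad\square$$

The first property implies exponential convergence in $L^2$, by taking $s=0$. The second is the type of bound used in tracking analysis [3], [4].

*Theorem 1:* Under Assumption 1:

a) Every $\gamma\in(0,\kappa)$ is attainable. If $\kappa>0$, DF is exponentially stable in $L^2$ for all $\mu$ close enough to one.

b) No $\gamma>\kappa$ is attainable.

In particular, an attainable rate exists if and only if (2) has a positive definite solution.

*Proof:* Take $\Sigma=I$. Constants do not depend on $\delta$. As in classical averaging [18], the state is frozen over blocks of fixed length $N$.

a) Shift $D_t$ by a constant so that it equals $\sum(\lambda-\log\lambda-1)$, summed over the eigenvalues of $X^*S_t$. Then

$$D_t\ge0,\qquad \|S_t\|+\|X_t\|\le Ce^{D_t},\qquad D_t\le D_{t-1}+C\delta.\tag{8}$$

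Fix $\gamma<\gamma_1<\kappa$. Since $M=0$, one has $E[\varphi\varphi'/(q+\sigma)]\to I$ as $\sigma\downarrow0$.

Given $\sigma>0$, suppose that $X_t$ is close enough to $X^*$ and that $\delta N$ is small. Throughout the next $N$ steps, (5b) and (7a) give $\rho_i\le q_i+\sigma$ and $\|\tilde\vartheta(i)-\tilde\vartheta(t)\|\le C\delta N\|\tilde\vartheta(t)\|$. By (7c),

$$V_{t+N}\le V_t-\delta\sum_{i=t+1}^{t+N}\Big(1+\frac1{q_i+\sigma}\Big)\big(\varphi(i)'\tilde\vartheta(t)\big)^2+C\delta^2N^2\|\tilde\vartheta(t)\|^2 .$$

Also, $\lambda_{\min}(X_t)V_t\le\|\tilde\vartheta(t)\|^2\le\|X_t\|V_t$.

Fix $\sigma$ small. By (3) and Lemma 4, there is $j_0\in(0,1)$ with the following property. For $N$ large and then $\delta$ small, on the event $\{j(X_t)\le j_0\}$ one has $D_t\le1$ and

$$V_{t+N}\le(1-\delta NZ_t)V_t,\qquad |Z_t|\le C,\qquad E[Z_t|\mathfrak F_t]\ge2\gamma_1 .$$

Off this event put $Z_t=0$. The first inequality remains true by (7c).

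Let $c_0$ be the constant of Lemma 3 and put $a=4/(c_0j_0)$. Apply that lemma with $\varepsilon=(\gamma_1-\gamma)/(a+3)$. Its variables $Y_t$ satisfy

$$E[Z_t-aY_t|\mathfrak F_t]\ge\begin{cases}\gamma_1+\gamma,&j(X_t)\le j_0,\\ 3,&j(X_t)>j_0.\end{cases}$$

Both numbers exceed $2\gamma$. Expanding $(1-\delta NZ_t)e^{a\delta NY_t}$ to first order in $\delta$ gives, for small $\delta$,

$$E[V_{t+N}e^{aD_{t+N}}|\mathfrak F_t]\le e^{-2\gamma\delta N}V_te^{aD_t}.$$

Iterate from time $s$, letting $\tilde\vartheta(s)$ range over an orthonormal basis. Using (8), also for the last incomplete block, one obtains

$$E[\|\Phi(t,s)\|^2|\mathfrak F_s]\le Ce^{(a+1)D_s}e^{-2\gamma\delta(t-s)}.\tag{9}$$

Now put $U_t=e^{(a+3)D_t}$. The same expansion, with $D_t\le1$ on $\{j(X_t)\le j_0\}$, yields

$$E[U_{t+N}|\mathfrak F_t]\le(1-\delta N)U_t+C\delta N .$$

Consequently

$$\sup_tEU_t<\infty,\qquad\limsup_{t\to\infty}EU_t\le C.\tag{10}$$

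Inequalities (9) and (10) prove a).

b) Let $v$ be a unit vector with $X^*v=\kappa v$, and fix $\tau,\varepsilon>0$. By Lemma 4 there is $j_0$ such that, for small $\delta$,

$$j(X_t)\le j_0\quad\Longrightarrow\quad\|X_t\|\le2,\quad\|X_tv-\kappa v\|\le\varepsilon .$$

Choose $N$ so that the conditional block average of $\varphi\varphi'$ in (3) is within $\varepsilon$ of $I$. Put $J=\lfloor\tau/(\delta N)\rfloor$ and $\pi_t=\Pr\{j(X_t)>j_0\}$.

By Lemma 3 and Fatou's lemma, the upper Cesàro limit of $\pi_t$ tends to zero with $\delta$. For small $\delta$ there are thus arbitrarily large $s$ with

$$\pi_s+\frac1J\sum_{k<J}\pi_{s+kN}\le\varepsilon .$$

On the event $A=\{j(X_s)\le j_0\}$, relations (5b) and (7a) bound $\|X_t\|$ and $\|\Phi(t,s)\|$ for $s\le t\le s+JN$. The bound depends on $\tau$ but not on $\delta$ or $\varepsilon$.

Let $\zeta_k=E[1_A\,v'\Phi(s+kN,s)v]$. Conditioning (7a) on $\mathfrak F_{s+kN}$ gives

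$$\zeta_{k+1}=(1-\kappa\delta N)\zeta_k+\delta N\,O(\varepsilon+\delta N+\pi_{s+kN}),\qquad\zeta_0\ge1-\varepsilon .$$

Hence $\zeta_J\ge e^{-\kappa\tau}-O(\varepsilon+\delta N)$, while $E\|\Phi(s+JN,s)\|^2\ge\zeta_J^2$.

If $\gamma$ is attainable, let $\delta\to0$ and then $\varepsilon\to0$. This gives $e^{-2\kappa\tau}\le Ce^{-2\gamma\tau}$ for every $\tau$, so $\gamma\le\kappa$. □

*Remark 2:* Suppose that the law of $\Sigma^{-1/2}\varphi$ is invariant under permutations and sign changes of the coordinates. This covers bounded elliptical laws and FIR models with a symmetric i.i.d. input. Then $X^*=\Sigma^{-1}/n$ and $\kappa=1/n$. By comparison, the nominal decay $\mu^m$ of exponential forgetting corresponds to $\gamma=1$. □

## IV. Loss of Exponential Convergence

### A. Constant Terms and Binary Inputs

In this subsection $\mu\in(0,1)$ is arbitrary, and constants may depend on $\mu$ and $P(0)$.

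Suppose that $\varphi'Q\varphi=1$ a.s. for some $Q\ge0$. This is the case whenever one regressor has constant nonzero modulus. By Proposition 1, $Q$ is a minimizer and $q\equiv1$. Equation (6) becomes

$$D_t=D_{t-1}-h(\rho_t),\qquad h(\rho)=\log(\mu+\delta\rho)-\delta(1-1/\rho).\tag{11}$$

Here $h(1)=0$ and

$$h'(\rho)=\frac{\delta(\rho-1)(\rho+\mu)}{\rho^2(\mu+\delta\rho)} .$$

Together with the lower bound on $D_t$, this gives

$$h(\rho)\ge c\min\{1,(\rho-1)^2\},\qquad\sum_{i\le t}h(\rho_i)\le C\log t\quad(t\ge2).\tag{12}$$

*Theorem 2:* Let Assumption 1 hold, with $\varphi'Q\varphi=1$ a.s. for some $Q\ge0$. For any $\mu\in(0,1)$, DF is exponentially stable in $L^2$ if and only if $Q$ can be chosen positive definite.

*Proof:* Take $\Sigma=I$. The *exciting windows* used below are defined in Lemma 1.

If $X^*>0$, the bound $D_t\le D_0$ confines $S_t$ to a fixed compact set of positive definite matrices. By Lemma 2a), each exciting window reduces $V$ by a fixed factor. Each window is exciting with conditional probability at least $1/2$, so stability follows.

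Otherwise let $v$ be a unit vector with $X^*v=0$. By (12), the sum of $h(\rho_i)$ exceeds any given positive level on only $O(\log t)$ of the windows before time $t$. Lemmas 1, 2b) and 4 then provide, for each $\varepsilon>0$, a time $s$ such that

$$\Pr\{\|X_s\|\le2,\ \|X_sv\|\le\varepsilon\}\ge1/4 .$$

Fix $m$. For $s\le t\le s+m$ one has $X_t\le\mu^{-m}X_s$. On the above event it follows that $\|X_t\|\le2\mu^{-m}$ and $\|X_tv\|^2\le2\mu^{-2m}\varepsilon$. By (7a),

$$\|v'\Phi(s+m,s)-v'\|\le C_m\sqrt\varepsilon .$$

Thus $\sup_sE\|\Phi(s+m,s)\|^2\ge1/4$ for every $m$. □

The actual rate is determined under a nondegeneracy condition.

*Assumption 2:* $\varphi=\operatorname{col}[z,x]$, with $z\in\mathbb R^k$, $x\in\mathbb R^p$ and $k,p\ge1$. There is $Q_0>0$ such that $z'Q_0z=1$ a.s. Every quadratic form vanishing on $\mathcal K$ involves $z$ only.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $\mu\in(0,1)$. Almost surely, for all large $t$,

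$$c\begin{bmatrix}I_k&0\\0&t^{-1/2}I_p\end{bmatrix}\le P(t)\le C\begin{bmatrix}I_k&0\\0&t^{-1/2}I_p\end{bmatrix},\tag{13}$$

$$e^{-C\sqrt t}\le\|\Phi(t,0)\|\le e^{-c\sqrt t}.\tag{14}$$

In particular, DF is not exponentially convergent, either almost surely or in $L^2$.

If the $\varphi(t)$ are also independent, there is a matrix $\Gamma>0$, depending only on the law of $\varphi$, such that

$$\frac{P(t)^{-1}}{\sqrt t}\longrightarrow\mu\sqrt{\frac2{1-\mu}}\begin{bmatrix}0&0\\0&\Gamma\end{bmatrix}\quad\text{a.s.}\tag{15}$$

*Proof:* By Assumption 2, a matrix orthogonal to $\mathcal L$ has only a $zz$ block. One may therefore take $X^*=Q=\operatorname{diag}(Q_0,0)$. Let $G_t$ be the $xx$ block of $S_t$.

*Step 1: A time-varying potential.* Put $Q(t)=\operatorname{diag}(Q_0,t^{-1/2}I_p)$ and

$$B_t=\operatorname{tr}(Q(t)S_t)-\log\det(Q(t)S_t)=D_t+\frac{\operatorname{tr}G_t}{\sqrt t}+\frac p2\log t-\log\det Q_0 .$$

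Then $B_t\ge n$. An upper bound on $B_t$ keeps the eigenvalues of $Q(t)S_t$ away from zero and infinity, and so implies (13).

By (12), $1-1/\rho\le C\sqrt{h(\rho)}$. Hence

$$t^{-1/2}\operatorname{tr}(G_t-G_{t-1})\le\tfrac12h(\rho_t)+C/t .$$

With (11) and $(t-1)^{-1/2}-t^{-1/2}\ge\frac12t^{-3/2}$, this gives

$$B_t-B_{t-1}\le-\tfrac12\big[h(\rho_t)+t^{-3/2}\operatorname{tr}G_{t-1}\big]+C_1/t.\tag{16}$$

*Step 2: Small dissipation forces a bounded potential.* Fix $A>0$. Suppose that $s$ is large, that the window $(s,s+N_0]$ is exciting, and that

$$\sum_{i=s+1}^{s+N_0}h(\rho_i)\le A/s,\qquad\operatorname{tr}G_s\le A\sqrt s.\tag{17}$$

We show that $B_s\le C(A)$.

Write $X_s-Q=Y+Z$, with $Y\in\mathcal L$ and $Z\perp\mathcal L$. Lemma 2b) and (4) give $\|Y\|=O(s^{-1/2})$. Since $\operatorname{tr}(\Sigma X_s)\le1+d(X_s)$, both $X_s$ and $Z$ are bounded. Because $S_s-S_0\in\mathcal L$,

$$n-\operatorname{tr}(QS_s)=\operatorname{tr}(YS_s)+\operatorname{tr}(ZS_0).$$

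It follows that

$$\operatorname{tr}(QS_s)\le O(1)+O(s^{-1/2})\big[\operatorname{tr}(QS_s)+\operatorname{tr}G_s\big],$$

and so $\operatorname{tr}(Q(s)S_s)=O(1)$.

The $xx$ block of $X_s$ is that of $Y$. Fischer's inequality then gives $\det X_s=O(s^{-p/2})$, which bounds $-\log\det(Q(s)S_s)$ from above. This proves the claim.

*Step 3: Proof of (13) and (14).* By Lemma 1, almost surely for large $T$, the interval $(T,2T]$ contains at least $T/(5N_0)$ exciting windows.

If $B_s>C(A)$ throughout $[T,2T]$, each of these windows violates (17). Each then contributes at least $A/(3T)$ to the sum of the brackets in (16). For a large enough fixed $A$, this gives $B_{2T}\le B_T-1$. Otherwise, (16) gives $B_{2T}\le C(A)+C_1$. Thus

$$B_{2T}\le\max\{B_T-1,\ C(A)+C_1\}.$$

Iterating along powers of two, and using (16) between them, shows that eventually $B_t\le C(A)+2C_1$. This is (13).

Consequently $S_t$ has $k$ eigenvalues of order one and $p$ of order $\sqrt t$, and $\rho_t\ge c$ eventually. Lemma 5 applies with $\alpha=1/2$ and gives (14). It follows that $E\|\Phi(t,0)\|^2\ge\frac12e^{-2C\sqrt t}$ for large $t$.

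*Step 4: Linearization for independent data.* The operator $\mathcal M(Y)=E[(\varphi'Y\varphi)\varphi\varphi']$ is self-adjoint and positive definite on $\mathcal L$. For symmetric $G$, let $\mathcal A(G)$ be the $xx$ block of $\mathcal M^{-1}(\operatorname{diag}(0,G))$. Then $\mathcal A$ is also self-adjoint and positive definite.

Write $d_t=d(X_t)$. Given $\mathfrak F_t$, the variable $\rho_{t+1}-1$ has mean square $d_t^2$ and modulus at most $Cd_t$. Its modulus therefore reaches $d_t/2$ with probability at least $c$. By (12),

$$E[h(\rho_{t+1})|\mathfrak F_t]\ge c\,j(X_t),\qquad\sum_{t\le T}Ej(X_t)\le C\log T .$$

Since $d_t$ is eventually bounded by (13), $\sum t^{-1/4}d_t^2<\infty$ a.s.

In (5a), substitute $1-1/\rho=(\rho-1)-(\rho-1)^2/\rho$. The quadratic terms sum to $o(\sqrt t)$. So do the martingale differences

$$(\rho_i-1)\varphi(i)\varphi(i)'-\mathcal M(X_{i-1}-Q),$$

by the martingale strong law, as their conditional variances are $O(d_{i-1}^2)$. Therefore

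$$S_t=\delta\,\mathcal M\Big(\sum_{i<t}\Pi(X_i-Q)\Big)+o(\sqrt t).$$

By (13), $S_t=\operatorname{diag}(0,G_t)+O(t^{1/4})$. The $xx$ and $xz$ blocks of $\Pi(X_i-Q)$ are those of $X_i$. Block inversion, (4) and (13) give

$$X_i^{xx}=G_i^{-1}+X_i^{xz}(X_i^{zz})^{-1}X_i^{zx}=G_i^{-1}+O(d_i^2).$$

Applying $\mathcal M^{-1}\Pi$ and taking the $xx$ block yields

$$\mathcal A(G_t)=\delta\sum_{i<t}G_i^{-1}+o(\sqrt t).\tag{18}$$

*Step 5: The limit.* On almost every sample path, the functions $g_T(u)=T^{-1/2}G_{\lfloor uT\rfloor}$ satisfy $\|g_T(u)^{-1}\|=O(u^{-1/2})$ uniformly in $T$. By (18) and the Arzelà–Ascoli theorem, every sequence $T\to\infty$ has a subsequence along which $g_T$ converges uniformly on $[0,1]$. The limit is positive definite for $u>0$ and solves

$$\mathcal A(g(u))=\delta\int_0^ug(u')^{-1}\,du' .$$

Two such solutions $g,\hat g$ vanish at zero and satisfy

$$\frac d{du}\operatorname{tr}\big[(g-\hat g)\mathcal A(g-\hat g)\big]=2\delta\operatorname{tr}\big[(g-\hat g)(g^{-1}-\hat g^{-1})\big]\le0 ,$$

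so they coincide.

Let $\Gamma>0$ minimize $\frac12\operatorname{tr}[\Gamma\mathcal A(\Gamma)]-\log\det\Gamma$. Then $\mathcal A(\Gamma)=\Gamma^{-1}$, so the solution is $g(u)=\sqrt{2\delta u}\,\Gamma$. Taking $u=1$ proves (15). □

*Example 1 (constant term):* Let $\varphi=\operatorname{col}[1,x]$. Assumption 2 holds if no nonzero polynomial of degree at most two vanishes on the support of $x$. This is true, for instance, when $x$ has a density.

For scalar i.i.d. $x$, let $\psi(x)$ be the residual of the least squares regression of $x^2$ on $1$ and $x$. The matrix $\mathcal M^{-1}(\operatorname{diag}(0,1))$ represents the polynomial $\psi/E\psi^2$, so $\Gamma^2=E\psi^2$. For $x$ uniform on $[-1,1]$,

$$[P(t)^{-1}]_{22}\sim\mu\sqrt{\frac{8t}{45(1-\mu)}} .$$

These data satisfy the hypotheses of [1], so RLS with scalar forgetting converges exponentially on them. □

*Example 2 (binary input):* Consider the steady state of a stable system

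$$y(t)=\sum_{i=1}^pa_iy(t-i)+\sum_{i=1}^kb_iu(t-i),\qquad a_p\ne0,$$

where the $u(t)$ are independent fair signs. Let $z$ collect the past inputs and $x$ the past outputs, and assume identifiability in the form $\Sigma>0$. Assumption 1 holds by Remark 1, and $z'z/k=1$.

To verify the rest of Assumption 2, write $\varphi(t)=\sum_{i\ge1}g_iu(t-i)$. If $\varphi'Z\varphi=0$ a.s., multiplying by $u(t-i)u(t-l)$ and taking expectations gives $g_i'Zg_l=0$ for $i\ne l$.

The vectors $g_l$ with $l>k$ lie in the $x$-space, and they span it because $\Sigma>0$. They form an orbit of the invertible companion matrix, so every tail of the sequence also spans that space. Thus each $Zg_i$ is orthogonal to the $x$-space. Since the $g_i$ span $\mathbb R^n$, the matrix $Z$ has only a $zz$ block.

Hence (13) and (14) hold for every $\mu$. For a pure FIR model with the same input, Theorem 2 gives exponential stability. □

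### B. Linear Growth of the Information

*Theorem 4:* Let Assumption 1 hold. Suppose that $M\ne0$ and that $q>0$ everywhere on $\mathcal K$; the latter is automatic if $\mathcal K$ is finite. Then there are constants $c,C$ and a function $\varepsilon(\mu)$, tending to zero as $\mu\to1$, with the following property. For each $\mu$ close enough to one, almost surely for all large $t$,

$$\|t^{-1}P(t)^{-1}-M\|\le\varepsilon(\mu),\qquad t^{-C}\le\|\Phi(t,0)\|\le t^{-c}.$$

*Proof:* By (5a),

$$\delta\sum_{i\le t}q_i(1-1/\rho_i)=\operatorname{tr}[X^*(S_t-S_0)]\ge-\operatorname{tr}(X^*S_0).$$

The averages of $q_i$ tend to one by Lemma 1. Hence the averages of $q_i/\rho_i$ have upper limit at most one.

Since $q$ is bounded away from zero, (4) gives $(1-q_i/\rho_i)^+\le C\sqrt{j(X_{i-1})}$. The identity $|1-u|=u-1+2(1-u)^+$ and Lemma 3 now yield

$$\limsup_{t\to\infty}\frac1t\sum_{i\le t}|1-q_i/\rho_i|\le C\sqrt{\omega(\delta)} .$$

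Moreover,

$$\frac{S_t-S_0}{\delta t}=\frac1t\sum_{i\le t}\Big(1-\frac1{q_i}\Big)\varphi(i)\varphi(i)'+\frac1t\sum_{i\le t}\Big(1-\frac{q_i}{\rho_i}\Big)\frac{\varphi(i)\varphi(i)'}{q_i},$$

and the first average tends to $M$. Thus eventually $\|S_t-\delta tM\|\le\varepsilon_1\delta t$, where $\varepsilon_1\to0$ with $\delta$. This proves the first assertion.

For large $s\le t$, it also follows that

$$\delta\sum_{i=s+1}^t\frac{\|\varphi(i)\|^2}{\rho_i}=\delta\sum_{i=s+1}^t\|\varphi(i)\|^2-\operatorname{tr}(S_t-S_s)\le\delta b^2(t-s)+2n\varepsilon_1\delta t .$$

For small $\delta$, Lemma 5 therefore applies with $\alpha=1$, with $\mu_*=1/2$, and with $\beta$ equal to half the smallest positive eigenvalue of $M$. It gives

$$t^{-C}\le\|S_t^{1/2}\Phi(t,0)\|\le t^{-c},$$

with exponents independent of $\delta$.

It remains to remove the factor $S_t^{1/2}$. One has $\|S_t\|=O(t)$. By Lemma 1, the last $O(\log t)$ steps contain an exciting window, so (5b) gives $\|X_t\|=O(t^{C\delta})$. For small $\delta$ this proves the second assertion. □

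*Example 3:* Let the $\varphi(t)$ be independent, equal to $(1,0)'$ with probability $1/2$ and to each of $(2,\pm1)'$ with probability $1/4$. Proposition 1 gives $X^*=\operatorname{diag}(2/5,0)$ and $M=\operatorname{diag}(0,3/16)$, so Theorem 4 applies. □

### C. Consequences for Tracking

Suppose now that

$$y(t)=\varphi(t)'\vartheta^\circ(t-1)+\nu(t),\qquad\vartheta^\circ(t)=\vartheta^\circ(t-1)+w(t).$$

Here $\nu$ and $w$ are mutually uncorrelated, zero-mean white sequences, jointly independent of $\varphi(\cdot)$. Their variances are $\sigma_\nu^2$ and $\sigma_w^2I>0$. The initial error is deterministic.

*Corollary 1:* If $\kappa>0$, then for all $\mu$ close enough to one

$$\limsup_{t\to\infty}E\|\tilde\vartheta(t)\|^2\le C\Big[(1-\mu)\sigma_\nu^2+\frac{\sigma_w^2}{1-\mu}\Big],$$

with $C$ independent of $\mu$. Under the hypotheses of Theorem 3, $E\|\tilde\vartheta(t)\|^2\ge c\sqrt t$ for large $t$. Under those of Theorem 4, with $\mu$ near one, $E\|\tilde\vartheta(t)\|^2\ge ct$ for large $t$.

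*Proof:* By orthogonality,

$$E\|\tilde\vartheta(t)\|^2=E\|\Phi(t,0)\tilde\vartheta(0)\|^2+\sum_{s=1}^t\Big[\sigma_\nu^2E\|\Phi(t,s)K(s)\|^2+\sigma_w^2E\|\Phi(t,s)\|_F^2\Big].$$

Since $\|K(s)\|\le C\delta\|X_{s-1}\|$, the upper bound follows from (8)–(10). For the lower bounds, Lemma 5a) gives $\|\Phi(t,s)\|\ge c$ whenever $t$ is large and $0\le t-s\le\chi t^\alpha/2$. Fatou's lemma completes the proof. □

## V. Concluding Remarks

For weakly dependent data, a nonsingular covariance suffices for the exponential convergence of RLS with scalar forgetting. It does not suffice for directional forgetting. In the long-memory limit, the additional requirement is exactly that (2) have a positive definite solution. A constant term or a binary input can violate this requirement. The algorithm then loses its alertness for every value of the forgetting factor, although all directions are excited.

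Three matters are not settled here:

- unbounded observation vectors;
- a criterion for arbitrary fixed $\mu$ outside the class of Theorem 2;
- the exact decay for fixed $\mu$ when $\kappa=0$ and neither Theorem 3 nor Theorem 4 applies.

## Appendix

### Auxiliary Results on Excitation and Dissipation

*Lemma 1:* For continuous $f$, the averages of $f(\varphi(t))$ converge a.s. to $Ef(\varphi)$. Moreover, there are constants $N_0$ and $C_0$, depending only on $\varphi(\cdot)$, with the following properties.

Call $(s,s+N_0]$ a *window* if $N_0$ divides $s$. Call it *exciting* if, with sums taken over the window,

$$\sum\varphi(i)\varphi(i)'\ge\frac{N_0}2\Sigma,\qquad\sum(\varphi(i)'Y\varphi(i))^2\ge\frac{N_0}2E(\varphi'Y\varphi)^2\quad\forall Y=Y'.\tag{19}$$

Each window is exciting with probability at least $1/2$ given $\mathfrak F_s$. Almost surely, for all large $s$ and all $m\ge C_0\log s$, the interval $(s,s+m]$ contains at least $m/(5N_0)$ exciting windows.

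*Proof:* Choose $N$ so that the error in (3) is below $\varepsilon$. Successive block averages, centered at their conditional means, are bounded martingale differences. By the Azuma–Hoeffding inequality, the average over $J$ blocks is within $2\varepsilon$ of $Ef(\varphi)$, except with conditional probability $2e^{-cJ}$. This gives the strong law.

Apply the estimate to all monomials of degrees two and four. Both sides of the second inequality in (19) depend only on $\Pi Y$, and its right side is positive definite on $\mathcal L$. Thus (19) has conditional probability at least $1/2$ for a suitable $N_0$.

By Azuma–Hoeffding again, $J$ consecutive windows include fewer than $J/4$ exciting ones with probability at most $e^{-J/8}$. The Borel–Cantelli lemma concludes the proof. □

*Lemma 2:* Let $(s,t]$ be an exciting window.

a) $V_s-V_t\ge\delta\mu^{N_0}\lambda_{\min}(\Sigma)\|\tilde\vartheta(t)\|^2/(2N_0)$.

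b) Let $q\equiv1$, fix $\mu$, and put $H=\sum_{s<i\le t}h(\rho_i)$. There are $h_0>0$ and $C$ such that $H\le h_0$ implies $d(X_s)^2\le CH$.

*Proof:* a) Put $\Delta_l=\tilde\vartheta(l)-\tilde\vartheta(l-1)$. By (7a) and (7c), both $\Delta_l'S_{l-1}\Delta_l$ and $\delta(\varphi(l)'\tilde\vartheta(l))^2$ are at most $V_{l-1}-V_l$. For $s<i<l\le t$, (5b) gives $\delta\varphi(i)\varphi(i)'\le\mu^{-N_0}S_{l-1}$.

Write $\tilde\vartheta(t)=\tilde\vartheta(i)+\sum_{i<l\le t}\Delta_l$. The Schwarz inequality gives

$$\delta(\varphi(i)'\tilde\vartheta(t))^2\le N_0\mu^{-N_0}(V_s-V_t).$$

Sum over $i$ and use (19).

b) For small $H$, (12) gives $|\rho_i-1|\le C\sqrt H$ throughout the window. By (5a), $S_i$ lies between $(1-\delta|\rho_i-1|)S_{i-1}$ and $(1+\delta|\rho_i-1|)S_{i-1}$. Hence $\varphi(i)'X_s\varphi(i)=1+O(\sqrt H)$. Apply (19) with $Y=X_s-X^*$. □

*Lemma 3:* There is $c_0\in(0,1]$ with the following property. Given $\varepsilon>0$, for every large enough $N$ and then every small enough $\delta$, there are $\mathfrak F_{t+N}$-measurable variables $Y_t$, bounded uniformly in $t$ and $\delta$, such that

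$$D_{t+N}-D_t\le\delta NY_t,\qquad E[Y_t|\mathfrak F_t]\le\varepsilon-c_0j(X_t).\tag{20}$$

Consequently, for a deterministic $\omega(\delta)$ tending to zero with $\delta$,

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}j(X_t)\le\omega(\delta)\quad\text{a.s.}$$

*Proof:* Take $\Sigma=I$, so that $q\le b^2$ and $b\ge1$. Put $R=n+2$ and $c_0=1/(Rb^4)$. Sums below run over $t<i\le t+N$.

Suppose first that $\|X_t\|>R$, and let $v$ be a unit top eigenvector of $X_t$. By (5b), $S_{t+N}\ge\mu^N(S_t+\delta\sum\varphi(i)\varphi(i)')$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\ge0$,

$$\begin{aligned}D_{t+N}-D_t&\le\delta\sum q_i-nN\log\mu-\log\Big(1+\delta R\sum(v'\varphi(i))^2\Big)\\&\le\delta\sum\big[q_i+n-R(v'\varphi(i))^2\big]+C\delta^2N^2 .\end{aligned}$$

Define $\delta NY_t$ as the last expression. By (3), the conditional average of the bracket tends to $1+n-R=-1$. This gives (20).

Suppose next that $\|X_t\|\le R$. For $\sigma>0$ define the continuous function

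$$J_\sigma(X)=E\frac q{\varphi'X\varphi+\sigma}+\operatorname{tr}X-2 .$$

For $0\le X\le RI$, as $\sigma\downarrow0$ it increases to the possibly infinite value

$$E\frac{(\varphi'X\varphi-q)^2}{q\,\varphi'X\varphi}+\operatorname{tr}(MX)\ \ge\ c_0j(X).$$

The open sets $\{J_\sigma>c_0j-\varepsilon/2\}$ increase as $\sigma\downarrow0$ and cover this compact set of matrices. One value of $\sigma$ therefore works for all of them.

By (5b), $\rho_i=\varphi(i)'X_t\varphi(i)+O(\delta N)$ on the block. For small $\delta$, (6) gives

$$D_{t+N}-D_t\le\delta\sum\Big[q_i+1-\frac{q_i}{\varphi(i)'X_t\varphi(i)+\sigma}-\varphi(i)'X_t\varphi(i)\Big]+C\delta^2N^2 .$$

Define $\delta NY_t$ as the right side. The conditional average of the bracket tends uniformly to $-J_\sigma(X_t)$, which gives (20).

Finally, sum (20) along each residue class modulo $N$. The strong law for bounded martingale differences and the bound $D_t\ge-O(\log t)$ show that the upper average of $j(X_t)$ is at most $\varepsilon/c_0$. □

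*Lemma 4:* Let $\Sigma=I$ and $\varepsilon>0$. There is $j_0\in(0,1)$ such that $j(X_t)\le j_0$ implies $\|X_t\|\le2$ and also the following.

a) If $\kappa=0$, then $\|X_tv\|\le\varepsilon$ for all unit vectors $v\in\ker X^*$.

b) If $\kappa>0$ and $\delta$ is small enough, then $\|X_t-X^*\|\le\varepsilon$.

*Proof:* The norm bound follows from $\operatorname{tr}X\le1+d(X)$.

a) The zeros of $j$ among the matrices $X\ge0$ are the minimizers of $F$. Each annihilates $\ker X^*$, since otherwise its average with $X^*$ would be a minimizer of larger rank. The claim follows by compactness.

b) Put $S^*=(X^*)^{-1}$. For $Z\perp\mathcal L$, the matrices $X^*+uZ$ are minimizers when $|u|$ is small. Maximality of the determinant gives $\operatorname{tr}(S^*Z)=0$, so $S^*\in\mathcal L$.

Write $X_t-X^*=Y+Z$, with $Y\in\mathcal L$ and $Z\perp\mathcal L$. Let $\Delta=\sum(\lambda+\lambda^{-1}-2)$, summed over the eigenvalues of $X^*S_t$. Then

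$$\Delta=-\operatorname{tr}[(X_t-X^*)(S_t-S^*)]=-\operatorname{tr}[Y(S_t-S^*)]-\operatorname{tr}(ZS_0).$$

Since $\|S_t\|\le C(1+\Delta)$, (4) gives

$$\Delta\le Cd(X_t)(1+\Delta)+C\|S_0\| .$$

As $\|S_0\|=O(\delta)$, the quantity $\Delta$ is arbitrarily small when $j_0$ and $\delta$ are small. □

*Lemma 5:* Let $\alpha\in\{1/2,1\}$, $\beta>0$, $L\ge1$ and $\mu\ge\mu_*>0$. Put $\ell_t=\delta\beta t^\alpha$ and $\Lambda_t=\sum_{i\le t}i^{-\alpha}$. There are positive constants $\varepsilon_0,\chi,c,C$, depending only on $\alpha,\beta,L,\mu_*$ and $\varphi(\cdot)$, for which the following holds.

Suppose that almost surely, for all large $t$:

i) the spectrum of $S_t$ lies in $(0,\varepsilon_0\ell_t]\cup[\ell_t,L\ell_t]$ and meets the second interval;

ii) $\delta\sum_{s<i\le t}\|\varphi(i)\|^2/\rho_i\le L\delta(t-s)+\varepsilon_0\ell_t$ for $t/2\le s\le t$.

Then, almost surely:

a) $\|\Phi(t,s)\|\ge1/(4L)$ for all large $s$ and $s\le t\le s+\chi s^\alpha$;

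b) $e^{-C\Lambda_t}\le\|S_t^{1/2}\Phi(t,0)\|\le e^{-c\Lambda_t}$ for all large $t$.

*Proof:* By Lemma 2a) and i), an exciting window ending at a large time $t$ gives $V_{t-N_0}\ge(1+ct^{-\alpha})V_t$. Counting these windows on dyadic intervals by Lemma 1 proves the upper bound in b).

The lower bounds follow from an invariant cone argument. Take $\chi=\min\{1,\beta/(16L)\}$ and $\varepsilon_0\le1/32$. Call a nonzero solution *slow at $s$* if $\|\xi_s\|^2\ge\ell_sV_s/2$.

Let a solution be slow at a large time $s$, and let $s\le t\le s+\chi s^\alpha$, so that $\ell_t\le2\ell_s$. By (7b), (7c), ii) and the Schwarz inequality,

$$\|\xi_t-\xi_s\|^2\le\Big(\delta\sum_{i=s+1}^t\frac{\|\varphi(i)\|^2}{\rho_i}\Big)V_s\le\frac{\ell_sV_s}8\le\frac{\|\xi_s\|^2}4 .$$

Since $\|S_t\|\le2L\ell_s$, it follows that

$$\|\tilde\vartheta(t)\|\ge\frac{\|\xi_s\|}{4L\ell_s},\qquad V_t\ge\frac{\|\xi_t\|^2}{\|S_t\|}\ge\frac{V_s}{16L}.\tag{21}$$

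If $\tilde\vartheta(s)$ is a unit top eigenvector of $S_s$, the solution is slow at $s$ and $\|\xi_s\|\ge\ell_s$. This proves a).

We next show that a slow solution becomes slow again. The second half of $(s,s+\chi s^\alpha]$ contains at least $cs^\alpha$ exciting windows. The total decrease of $V$ over them is at most $V_s$. By Lemma 2a), one of them ends at a time $t$ with

$$\|\tilde\vartheta(t)\|^2\le C_2V_s/\ell_s ,$$

where $C_2$ does not depend on $\delta$ or $\varepsilon_0$.

Decompose $\tilde\vartheta(t)$ along the eigenvectors of $S_t$. By (21), the small eigenvalues contribute to $V_t$ at most

$$\varepsilon_0\ell_t\|\tilde\vartheta(t)\|^2\le32\varepsilon_0LC_2V_t .$$

Choose $\varepsilon_0\le1/(64LC_2)$. At least half of $V_t$ then comes from eigenvalues not smaller than $\ell_t$. Hence $\|\xi_t\|^2\ge\ell_tV_t/2$, and the solution is slow at $t$.

Each repetition of this step increases $\Lambda$ by at least $\chi/4$ and divides $V$ by at most $16L$. Thus $V_t\ge e^{-C\Lambda_t}$ eventually, along a solution started at a top eigenvector of some $S_s$. Each factor of $\Phi(s,0)$ has determinant $1/(1+r(i))>0$, so this solution extends back to time zero. The lower bound in b) follows. □
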